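# Sharing Across Arms with Many-Valued Non-Manipulable Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

In a structural causal bandit, the reward of one arm can often be identified from other arms by a formula that sums over non-manipulable variables (Lee and Bareinboim 2019). We study how many pulls this takes when those variables have a large number $D$ of values. The graph and all other domains are fixed, the reward is binary, and every mechanism's probabilities are within a constant factor of uniform. We introduce a sequence of graphs that interpolates between the latent projection and the full graph, and let $\gamma$ be the first index at which the reward is identifiable. For every graph and every family of experiments, $O(D^{\gamma})$ pulls suffice for any fixed accuracy. If $\gamma\ge1$, every estimator using $n$ pulls has worst-case mean squared error $\Omega(1/n+\min\{1,D^{\gamma}/n^2\})$. Neither of the resulting exponents, $\gamma/2$ and $\gamma$, can be improved: for all $\gamma\ge1$ and $r\ge2$, there is a problem requiring $\Theta(D^{\gamma(1-1/r)})$ pulls at small fixed accuracy. In particular, the cost of sharing is independent of $D$ exactly when identification survives the latent projection.

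## Introduction

A causal graph lets a decision-maker learn about actions that were never taken. Lee and Bareinboim (2019) developed this idea for bandits in which some variables can be observed but not manipulated. These variables play two different roles in their analysis. To find the possibly-optimal minimal intervention sets (POMISs), one may remove them by latent projection (Verma and Pearl 1990). To share data across arms one keeps them, since the expressions returned by the algorithm $\mathsf{z^2ID}$ sum over their values.

For concreteness, consider the front-door graph $X\to Z\to Y$, $X\leftrightarrow Y$, with $Z$ non-manipulable. The reward of $do(x)$ is identified from the do-nothing arm, but not once $Z$ is projected out. Now suppose that $Z$ is a detailed medical record, so that no value occurs twice in the data. Then $Z$ can act as a hidden confounder even though it is observed. This suggests that a learner with finitely many pulls faces a graph somewhere between the projection and the original. Our goal is to find that graph.

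Identification from arbitrary experiments with unlimited data is now understood (Lee, Correa, and Bareinboim 2019; Kivva et al. 2022). For fixed domains, there are estimators for general identifiable effects (Jung, Tian, and Bareinboim 2021) and an asymptotic regret analysis (Wei et al. 2023). Less is known about large domains. Bhattacharyya et al. (2021) give upper bounds for learning interventional distributions from observational data, with an exponent that grows with in-degree and c-component size. Zeng et al. (2024) treat adjustment for a single $D$-valued covariate with an unrestricted distribution, and determine the minimax risk $D^2/n^2+1/n$ up to logarithms. We know of no earlier criterion that bounds the dependence on $D$ from both sides for every graph.

Our contributions, all under the assumptions in the abstract, are as follows.

1. We define *partial projections* and the *sharing order* $\gamma$. The number of pulls needed for small fixed error is $\Omega(D^{\gamma/2})$ and $O(D^\gamma)$ (Thm. 6). It is independent of $D$ exactly when the latent projection permits identification (Cor. 7).
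2. We show that both exponents are best possible for every $\gamma\geq1$. On one graph, changing the size of a single fixed domain produces all the exponents $\gamma/2,\,2\gamma/3,\,3\gamma/4,\dots$ (Thm. 8).
3. Lee and Bareinboim defer an expression until the supports of its terms are covered. For every $s$, we give a graph where this takes at least $D^s$ pulls for *every* valid expression, although $O(D)$ pulls suffice (Prop. 10).

The results concern the estimation of one arm from others. We do not claim bounds on cumulative regret.

## Preliminaries

Let $\mathcal G$ be an acyclic causal graph on $\mathbf V$, with reward $Y\in\{0,1\}$ and non-manipulable variables $\mathbf N\subseteq\mathbf V\setminus\{Y\}$. The variables in a set $\mathbf L\subseteq\mathbf N$ are *fine* and have $D\ge2$ values each. All others are *coarse* and have fixed finite domains with at least two values. We write $\mathfrak X_V$ for the domain of $V$, and $Pa(V)=pa(V)\cup\{V\}$. A set is *connected* if the bidirected edges inside it connect it. A *c-component* is a maximal connected set.

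A model conforming to $\mathcal G$ has mutually independent confounders $\mathbf U$, each affecting variables that are pairwise joined by bidirected edges. Private noise is absorbed into the mechanisms, which we write as densities relative to the uniform distribution:
$$q_V=|\mathfrak X_V|\,P(v\mid pa(V),\mathbf u).$$

**Definition 1 (Regular Model).** Fix $\eta\in(0,1/4]$. A model is *regular* if $\eta\le q_V\le1/\eta$ everywhere, for every $V$.

No smoothness is assumed. Let $\mathbb Z$ be a nonempty family of subsets of $\mathbf V\setminus(\mathbf N\cup\{Y\})$, and let $\mathbf X$ be another such subset. The target is $\mu_{\mathbf x}=\mathbb E[Y\mid do(\mathbf x)]$.

**Definition 2 (Risk).** The learner observes $\mathbf V$ in $n$ independent pulls of every arm $do(\mathbf z)$ with $\mathbf Z\in\mathbb Z$. We set
$$\mathrm{Risk}(n,D)=\inf_{\hat\mu}\ \sup_{\text{regular models}}\mathbb E(\hat\mu-\mu_{\mathbf x})^2.$$

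These data can simulate any adaptive learner making $n$ pulls of the same arms, so our lower bounds cover such learners. Constants may depend on everything except $n$, $D$ and the model.

Let $\mathbf R$ consist of $Y$ and its ancestors in $\mathcal G\setminus\mathbf X$.

**Definition 3 (Solvable Graph).** Let $\mathbf S$ be a c-component of $\mathcal G[\mathbf R]$. A *hedge* for $\mathbf S$ is a connected set $\mathbf F\supsetneq\mathbf S$ in which every vertex has a directed path to $\mathbf S$ inside $\mathbf F$. A set $\mathbf Z$ *resolves* $\mathbf S$ if it avoids $\mathbf S$ and meets every hedge for $\mathbf S$. The graph is *solvable* if each such $\mathbf S$ is resolved by some $\mathbf Z\in\mathbb Z$.

Hedges are due to Shpitser and Pearl (2006). Solvability is the criterion for identifiability from $\mathbb Z$ (Lee, Correa, and Bareinboim 2019; Kivva et al. 2022), although our proofs use only the definition. We assume throughout that $\mathcal G$ is solvable.

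Let $\int$ denote the uniform average over $\mathfrak X_{\mathbf V}$, and put $Q_{\mathbf F}=\mathbb E_{\mathbf U}\prod_{V\in\mathbf F}q_V$. The following facts are immediate from this formula (cf. Tian and Pearl 2002).

- **(Q1)** If $\mathbf F_1,\mathbf F_2$ are disjoint and no bidirected edge joins them, then $Q_{\mathbf F_1\cup\mathbf F_2}=Q_{\mathbf F_1}Q_{\mathbf F_2}$.
- **(Q2)** If $\mathbf A\subseteq\mathbf F$ contains all its ancestors in $\mathcal G[\mathbf F]$, then $Q_{\mathbf A}$ is the average of $Q_{\mathbf F}$ over the coordinates in $\mathbf F\setminus\mathbf A$.
- **(Q3)** A pull of $do(\mathbf z)$ with uniformly random $\mathbf z$ has density $Q_{\mathbf V\setminus\mathbf Z}$. Also, $\mu_{\mathbf x}=|\mathfrak X_{\mathbf X}|\int y\,1\{\mathbf X=\mathbf x\}\,Q_{\mathbf R}$.

Two devices recur in the lower bounds.

*Padding.* It suffices to construct models on smaller domains with all $q_V\in[1/2,2]$. Split each prescribed domain into nonempty blocks whose sizes differ by at most one. Each mechanism reads the blocks of its parents, selects its own block as in the smaller model, and returns a uniform element of that block. Densities change by a factor of at most two, and the added randomness is uninformative.

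*Two priors.* Suppose two priors on regular models give data distributions within total variation $1/2$. Suppose also that the prior means of $\mu_{\mathbf x}$ differ by $\Delta$, and that its prior variances are at most $\nu$. Then
$$\sqrt{\mathrm{Risk}(n,D)}\ge\Delta/4-\sqrt \nu.\tag{1}$$
Indeed, under one of the priors an estimator misses the prior mean by at least $\Delta/2$ with probability at least $1/4$. The triangle inequality in $L^2$ then gives (1).

## Partial Projections

Two mechanisms that read the same fine variables can evaluate a common unknown function of them. Until the joint value repeats, this function behaves like a confounder. The next definition records such pairs.

**Definition 4 (Partial Projection, Sharing Order).** For an integer $\tau\ge0$, the *partial projection* $\mathcal G^{(\tau)}$ is obtained from $\mathcal G$ by adding $V\leftrightarrow W$ for all distinct $V,W$ with
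$$|Pa(V)\cap Pa(W)\cap\mathbf L|>\tau.$$
The *sharing order* $\gamma$ is the least $\tau$ for which $\mathcal G^{(\tau)}$ is solvable.

Since $\mathcal G^{(|\mathbf L|)}=\mathcal G$, at most $|\mathbf L|+1$ identifiability tests determine $\gamma$. The other end of the sequence corresponds to the latent projection.

**Proposition 1.** *$\gamma=0$ if and only if the latent projection $\mathcal H$ of $\mathcal G$ onto $\mathbf V\setminus\mathbf L$ is solvable.*

*Proof.* For coarse $V$, let $\Lambda(V)$ consist of $V$ and the fine variables with a directed path to $V$ through fine variables. By the definition of the projection, $V\leftrightarrow W$ in $\mathcal H$ exactly when $\Lambda(V)$ and $\Lambda(W)$ intersect or are joined by a bidirected edge of $\mathcal G$.

In $\mathcal G^{(0)}$, a fine variable has a bidirected edge to each child, so each $\Lambda(V)$ is connected. An added edge between $\Lambda(V)$ and $\Lambda(W)$ comes from a fine variable lying in both. Hence a coarse set $\mathbf F$ is connected in $\mathcal H$ exactly when $\mathbf F^+=\bigcup_{V\in\mathbf F}\Lambda(V)$ is connected in $\mathcal G^{(0)}$. Since $\mathbf R=(\mathbf R\setminus\mathbf L)^+$, the relevant c-components correspond under $\mathbf S\mapsto\mathbf S^+$.

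If $\mathbf F$ is a hedge for $\mathbf S$, then $\mathbf F^+$ is a hedge for $\mathbf S^+$. Conversely, let $\mathbf F'$ be a hedge for $\mathbf S^+$ and put $\mathbf F=\mathbf F'\setminus\mathbf L$. Every vertex of $\mathbf F'$ has a directed path to $\mathbf S$ inside $\mathbf F'$. Following this path to its first coarse vertex shows that $\mathbf F'\subseteq\mathbf F^+$. Thus $\mathbf F\ne\mathbf S$ and $\mathbf F^+$ is connected, so $\mathbf F$ is a hedge for $\mathbf S$. Both constructions preserve the coarse vertices, which are the only ones that members of $\mathbb Z$ contain. □

### Hiding the Reward

We first construct models that fool all available experiments at once. The construction combines parity arguments for hedges (Shpitser and Pearl 2006) with small perturbations of the uniform distribution (cf. Evans 2018). Inclusion–exclusion handles the different experiments.

**Proposition 2.** *If $\mathcal G^{(\tau)}$ is not solvable, there are $\lambda>0$ and binary models $\mathcal M_t$, $t\in[0,1]$, conforming to $\mathcal G^{(\tau)}$ such that:*

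1. *each confounder is a uniform sign affecting two variables, and all $q_V\in[1/2,3/2]$;*
2. *only one mechanism depends on $t$, and it differs from its value at $t=0$ by at most $t/4$;*
3. *the distribution of every available arm is independent of $t$;*
4. *$\mu_{\mathbf x}=1/2+\lambda t$.*

*Proof.* Represent each $V$ by a sign $\sigma_V$, with $Y=(1+\sigma_Y)/2$, and write $\sigma_{\mathbf A}=\prod_{V\in\mathbf A}\sigma_V$. Take an unresolved c-component $\mathbf S$ of $\mathcal G^{(\tau)}[\mathbf R]$. Let $\mathbb Z_0$ contain the members of $\mathbb Z$ that avoid $\mathbf S$. For each $\mathbf Z\in\mathbb Z_0$, choose a hedge $\mathbf F_{\mathbf Z}$ avoiding $\mathbf Z$. For $\mathbb Z'\subseteq\mathbb Z_0$, put
$$\mathbf A(\mathbb Z')=\mathbf S\cup\bigcup_{\mathbf Z\in\mathbb Z'}\mathbf F_{\mathbf Z}.$$
Each such set $\mathbf A$ is connected and satisfies $\mathbf A\setminus\mathbf S\subseteq pa(\mathbf A)$, where $pa(\mathbf A)=\bigcup_{V\in\mathbf A}pa(V)$.

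Let each vertex of $\mathbf R\setminus\{Y\}$ choose one child in $\mathbf R$. For $V\in\mathbf R$, let $\xi_V$ be $\sigma_V$ times the signs of the vertices that chose $V$. This change of variables is triangular, so the $\xi_V$ are independent uniform signs under $\int$. Their product is $\sigma_Y$. Put $\phi=\prod_{V\in\mathbf S}\xi_V$. Let $b_V=1+\xi_V/4$ for $V\in\mathbf R\setminus\mathbf S$, and $b_V=1$ otherwise.

For each $\mathbb Z'$, with $\mathbf A=\mathbf A(\mathbb Z')$, expand $(-1)^{|\mathbb Z'|}\phi\prod_{V\in\mathbf A}b_V$. Because $\mathbf A\setminus\mathbf S\subseteq pa(\mathbf A)$, every term has the form $a\,\sigma_{\mathbf A}\sigma_{\mathbf B}$ with $|a|\le1$ and $\mathbf B\subseteq pa(\mathbf A)$. List the terms from all $\mathbb Z'$ as $(a_j,\mathbf A_j,\mathbf B_j)$, $j=1,\dots,k$.

Partition $\mathbf B_j$ into sets $\mathbf B_{j,V}\subseteq pa(V)$, $V\in\mathbf A_j$. Choose a bidirected spanning tree $T_j$ of $\mathbf A_j$, with an independent uniform sign $u_{j,e}$ on each edge. Fix $S_0\in\mathbf S$ and define
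$$q_V=b_V+\frac1{4k}\sum_{j:\,V\in\mathbf A_j}c_{j,V}\,\sigma_V\,\sigma_{\mathbf B_{j,V}}\prod_{e\in T_j:\,V\in e}u_{j,e},$$
where $c_{j,S_0}=t\,a_j(4k)^{|\mathbf A_j|-|\mathbf V|}$ and all other $c_{j,V}$ equal $1$. Each $q_V$ averages to one over $\sigma_V$, and items 1 and 2 hold.

For any set $\mathbf Z$, expand $\prod_{V\notin\mathbf Z}q_V$ and average over the confounders. A term survives only if, for every $j$, the vertices contributing summand $j$ are none or all of $\mathbf A_j$. Otherwise some $u_{j,e}$ occurs exactly once. Every $\mathbf A_j$ contains $S_0$, so at most one $j$ is used. With $\kappa=(4k)^{-|\mathbf V|}$, this gives
$$Q_{\mathbf V\setminus\mathbf Z}=\Big(\prod_{V\notin\mathbf Z}b_V\Big)\Big(1+t\kappa\phi\sum_{\mathbb Z':\,\mathbf A(\mathbb Z')\cap\mathbf Z=\emptyset}(-1)^{|\mathbb Z'|}\Big).\tag{2}$$

If $\mathbf Z$ meets $\mathbf S$, the sum is empty. If $\mathbf Z\in\mathbb Z_0$, it runs over all subsets of $\{\mathbf Z'\in\mathbb Z_0:\mathbf F_{\mathbf Z'}\cap\mathbf Z=\emptyset\}$. This family contains $\mathbf Z$, so the sum is zero. This proves item 3.

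Every hedge meets $\mathbf X$, since otherwise it would be a connected subset of $\mathbf R$ larger than $\mathbf S$. Hence for $\mathbf Z=\mathbf X$ only $\mathbb Z'=\emptyset$ contributes to (2). Integrating against $\sigma_Y=\prod_{V\in\mathbf R}\xi_V$ gives $\mathbb E[\sigma_Y\mid do(\mathbf x)]=t\kappa\,4^{-|\mathbf R\setminus\mathbf S|}$, which proves item 4. □

We now replace the added confounders by random tables. Such priors have a long history for covariate adjustment (Robins and Ritov 1997; Robins et al. 2009).

**Proposition 3.** *If $\gamma\ge1$, there is $c>0$ such that, for all $n\geq1$ and $D\geq2$,*
$$\mathrm{Risk}(n,D)\ge c\,\big(1/n+\min\{1,D^\gamma/n^2\}\big).$$

*Proof.* For the term $1/n$, make all variables independent, vary the mean of $Y$ by a small multiple of $n^{-1/2}$, and apply (1).

For the other term, apply Prop. 2 with $\tau=\gamma-1$. Give each fine variable, in addition to its sign, an independent uniform *label* with $\lfloor D/2\rfloor$ values. For each edge $e=\{V,W\}$ that was added to $\mathcal G$, choose a set $\mathbf K_e\subseteq Pa(V)\cap Pa(W)\cap\mathbf L$ of size $\gamma$. Replace $u_{j,e}$ by the entry of a sign table $\theta_{j,e}$ indexed by the labels of $\mathbf K_e$. A variable belonging to $\mathbf K_e$ draws its label before its sign. For every choice of tables, the resulting model conforms to $\mathcal G$ and is regular after padding. Our prior draws all table entries independently and uniformly.

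Say that two pulls *collide* if their labels agree on some $\mathbf K_e$. A given pair collides with probability $O(D^{-\gamma})$. Condition on all labels. A pull with no collision uses table entries that no other pull uses. It is therefore independent of the other pulls, and its distribution does not depend on $t$.

For the remaining pulls, reveal the tables and confounders, which can only increase Kullback–Leibler divergence. By items 1 and 2, the one mechanism depending on $t$ has $\chi^2$-divergence at most $t^2/8$ between parameters $0$ and $t$. The expected number of colliding pulls is $O(n^2D^{-\gamma})$. By the chain rule, the Kullback–Leibler divergence between the two data distributions is $O(t^2n^2D^{-\gamma})$. Take
$$t=c_1\min\{1,D^{\gamma/2}/n\}$$
with $c_1$ small. Pinsker's inequality then bounds the total variation by $1/2$.

The prior means of $\mu_{\mathbf x}$ differ by $\lambda t$. The prior variance of $\mu_{\mathbf x}$ equals the covariance of the rewards of two pulls of $do(\mathbf x)$ that use the same tables. Given non-colliding labels, these rewards are independent and each has the prior mean. The variance is thus $O(D^{-\gamma})$.

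By (1), the risk is $\Omega(t^2)$ when $t^2\ge C_1D^{-\gamma}$ for a large constant $C_1$. Otherwise $t^4\le C_1D^{-\gamma}\cdot c_1^2D^\gamma/n^2$. In that case $t^2=O(1/n)$, and the first term suffices. □

### Recovering the Reward

With $O(D^\tau)$ pulls, a mechanism with many fine parents cannot be learned. We will show that a much weaker approximation is enough.

A *complex* is a nonempty family $\mathbb I$ of subsets of $\mathbf L$ closed under taking subsets. An *$\mathbb I$-product* is a function $\prod_{\mathbf A\in\mathbb I}h_{\mathbf A}$, where $|h_{\mathbf A}|\le1$ and $h_{\mathbf A}$ depends only on $\mathbf A$ and the coarse variables. Let $\mathbb I_\tau$ consist of the subsets of size at most $\tau$, and put
$$\|f\|_\tau=\sup\Big\{\Big|\int fh\Big|:h\text{ is an }\mathbb I_\tau\text{-product}\Big\}.$$
This is a hypergraph form of the cut norm (Frieze and Kannan 1999).

To obtain statements uniform in $D$, we pass to a limit. Fix a sequence of domain sizes $D_m$ and a nonprincipal ultrafilter $\omega$. For uniformly bounded sequences of functions $f=(f_m)$ and $g=(g_m)$, put $\langle f,g\rangle=\lim_\omega\int f_mg_m$. Factoring out null sequences and completing gives a Hilbert space. Multiplication by a bounded sequence extends to a bounded self-adjoint operator on it.

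Let $H_{\mathbb I}$ be the closed span of the sequences of $\mathbb I$-products, with orthogonal projection $\Pi_{\mathbb I}$. We use two observations.

- **(H1)** If each $f_m$ is a mixture of $\mathbb I$-products, then $f\in H_{\mathbb I}$. Indeed, by sampling from the mixture, some average of $k$ products is within $k^{-1/2}$ of $f_m$ in $L^2$.
- **(H2)** If a bounded sequence $g$ lies in $H_{\mathbb I}$, then $gH_{\mathbb I}\subseteq H_{\mathbb I}$. Multiplication by a sequence $h$ of $\mathbb I$-products preserves $H_{\mathbb I}$, so $gh\in H_{\mathbb I}$. The claim follows by linearity and continuity.

Call $f$ *negligible* if it is orthogonal to $H_{\mathbb I_\tau}$. Part (a) below is a form of the relative independence used in hypergraph limit theory (Tao 2007; Elek and Szegedy 2012). We include its proof for completeness.

**Proposition 4.** *Let $\mathbb I,\mathbb J$ be complexes.*

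*(a) If $f\in H_{\mathbb I}$, then $\Pi_{\mathbb J}f=\Pi_{\mathbb I\cap\mathbb J}f$.*

*(b) Suppose $\mathbb I\cap\mathbb J=\mathbb I_\tau$. Let $f\in H_{\mathbb I}$ and $g\in H_{\mathbb J}$ be bounded sequences with $g\ge c>0$. Then $fg$ is negligible if and only if $f$ is.*

*Proof.* For (a), it suffices to show that $\Pi_{\mathbb J}H_{\mathbb I}\subseteq H_{\mathbb I\cap\mathbb J}$. We use induction on $|\mathbb I\setminus\mathbb J|$, the case $\mathbb I\subseteq\mathbb J$ being trivial. Let $\mathbf A$ be maximal in $\mathbb I\setminus\mathbb J$. It is then maximal in $\mathbb I\cup\mathbb J$. Put $\mathbb I'=\mathbb I\setminus\{\mathbf A\}$ and $\mathbb K=\mathbb I'\cup\mathbb J$. Let $\partial\mathbf A\subseteq\mathbb I'$ be the complex of proper subsets of $\mathbf A$.

Write a sequence of $\mathbb I$-products as $ap$, where $a$ is the factor indexed by $\mathbf A$ and $p$ is a sequence of $\mathbb I'$-products. Put $\bar a=\Pi_{\partial\mathbf A}a$. Given a sequence $h$ of $\mathbb K$-products, let $b$ be the average of $ph$ over the fine variables outside $\mathbf A$. No member of $\mathbb K$ contains $\mathbf A$, so fixing those variables turns $ph$ into a $\partial\mathbf A$-product. Hence $b\in H_{\partial\mathbf A}$ by (H1).

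Both $a$ and $\bar a$ are limits of sequences that do not depend on the averaged variables. Therefore
$$\langle ap,h\rangle=\langle a,b\rangle=\langle\bar a,b\rangle=\langle p\bar a,h\rangle.$$
Since $p\bar a\in H_{\mathbb I'}\subseteq H_{\mathbb K}$, we get $\Pi_{\mathbb K}(ap)=p\bar a$. Thus $\Pi_{\mathbb J}H_{\mathbb I}=\Pi_{\mathbb J}\Pi_{\mathbb K}H_{\mathbb I}\subseteq\Pi_{\mathbb J}H_{\mathbb I'}$, and the induction hypothesis applies.

For (b), put $\bar f=\Pi_{\mathbb I_\tau}f=\Pi_{\mathbb J}f$. For $h\in H_{\mathbb I_\tau}$, (H2) gives $gh\in H_{\mathbb J}$, so $\langle fg,h\rangle=\langle\bar f,gh\rangle$. If $\bar f=0$, then $fg$ is negligible. Conversely, if $fg$ is negligible, taking $h=\bar f$ gives $0=\langle\bar f,g\bar f\rangle\ge c\|\bar f\|^2$. □

Part (b) lets us carry out the multiplications and divisions of an identification algorithm without knowing the factors pointwise.

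**Proposition 5.** *Suppose $\mathcal G^{(\tau)}$ is solvable. For every $\varepsilon>0$ there is $\delta>0$, independent of $D$, such that any two regular models conforming to $\mathcal G$ satisfy*
$$\sum_{\mathbf Z\in\mathbb Z}\|Q_{\mathbf V\setminus\mathbf Z}-Q'_{\mathbf V\setminus\mathbf Z}\|_\tau\le\delta\quad\Longrightarrow\quad|\mu_{\mathbf x}-\mu'_{\mathbf x}|\le\varepsilon.$$

*Proof.* Otherwise there is a sequence of pairs of models for which the sum tends to zero while the rewards differ by more than $\varepsilon$. Form the Hilbert space along this sequence. Call $\mathbf F$ *matched* if $Q_{\mathbf F}-Q'_{\mathbf F}$ is negligible. The empty set and all sets $\mathbf V\setminus\mathbf Z$ with $\mathbf Z\in\mathbb Z$ are matched. We establish three rules.

*(i) If $\mathbf F$ is matched, so is any subset containing its ancestors in $\mathcal G[\mathbf F]$.* Averaging over coordinates is self-adjoint and turns an $\mathbb I_\tau$-product into a mixture of such products. The rule follows from (Q2) and (H1).

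*(ii) Let $\mathbf F_1,\mathbf F_2$ be disjoint, with no bidirected edge of $\mathcal G^{(\tau)}$ between them, and let $\mathbf F_2$ be matched. Then $\mathbf F_1$ is matched if and only if $\mathbf F_1\cup\mathbf F_2$ is.* Let $\mathbb I(\mathbf F)$ be the complex generated by $\mathbb I_\tau$ and the sets $Pa(V)\cap\mathbf L$, $V\in\mathbf F$. The function $\eta^{|\mathbf F|}Q_{\mathbf F}$ is a mixture of $\mathbb I(\mathbf F)$-products, so $Q_{\mathbf F}\in H_{\mathbb I(\mathbf F)}$. Also $Q_{\mathbf F}\ge\eta^{|\mathbf F|}$, and the same statements hold for $Q'$. By Def. 4, $\mathbb I(\mathbf F_1)\cap\mathbb I(\mathbf F_2)=\mathbb I_\tau$. By (Q1),
$$Q_{\mathbf F_1\cup\mathbf F_2}-Q'_{\mathbf F_1\cup\mathbf F_2}=(Q_{\mathbf F_1}-Q'_{\mathbf F_1})\,Q_{\mathbf F_2}+Q'_{\mathbf F_1}(Q_{\mathbf F_2}-Q'_{\mathbf F_2}).$$
By Prop. 4(b), the second term is negligible, and the first is negligible exactly when $\mathbf F_1$ is matched.

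*(iii) If $\mathbf F$ is matched, so is each c-component $\mathbf C$ of $\mathcal G^{(\tau)}[\mathbf F]$.* Let $\mathbf F^i$ be the first $i$ vertices of $\mathbf F$ in a topological order. These sets are matched by (i). Only one of $\mathbf F^i\cap\mathbf C$ and $\mathbf F^i\setminus\mathbf C$ changes at each step. By (ii) and induction, both are matched for every $i$.

Now let $\mathbf S$ be a c-component of $\mathcal G^{(\tau)}[\mathbf R]$, resolved by $\mathbf Z\in\mathbb Z$. Choose a minimal matched set $\mathbf F$ with $\mathbf S\subseteq\mathbf F\subseteq\mathbf V\setminus\mathbf Z$. By (i), each of its vertices has a directed path to $\mathbf S$ inside $\mathbf F$. By (iii), it is connected. No hedge avoids $\mathbf Z$, so $\mathbf F=\mathbf S$.

All c-components of $\mathcal G^{(\tau)}[\mathbf R]$ are thus matched, and $\mathbf R$ is matched by (ii). The function $y\,1\{\mathbf X=\mathbf x\}$ involves only coarse variables. By (Q3), the difference of the rewards tends to zero along $\omega$, a contradiction. □

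**Theorem 6.** *Let $\mathcal G$ be solvable, with sharing order $\gamma$. Over regular models:*

*(a) For every $\varepsilon>0$ there is $C$ such that $\mathrm{Risk}(n,D)\le\varepsilon$ whenever $n\ge CD^\gamma$.*

*(b) If $\gamma\ge1$, there is $c>0$ such that $\mathrm{Risk}(n,D)\ge c\,(1/n+\min\{1,D^\gamma/n^2\})$ for all $n$ and $D$.*

*Proof.* Part (b) is Prop. 3. For (a), let $\hat Q^{\mathbf Z}$ be the empirical density of the pooled pulls of the arms on $\mathbf Z$. The supremum defining $\|\cdot\|_\gamma$ is attained with $\pm1$-valued factors, because the integral is affine in each entry of each factor. There are $\exp(O(D^\gamma))$ such products. Hoeffding's inequality and a union bound give
$$\mathbb E\|\hat Q^{\mathbf Z}-Q_{\mathbf V\setminus\mathbf Z}\|_\gamma=O\big(\sqrt{D^\gamma/n}\big).$$
Choose a regular model minimizing $\sum_{\mathbf Z}\|\hat Q^{\mathbf Z}-Q'_{\mathbf V\setminus\mathbf Z}\|_\gamma$ to within $1/n$, and output its reward $\mu'_{\mathbf x}$. By the triangle inequality, the sum in Prop. 5 has expectation $O(\sqrt{D^\gamma/n})$. Take $\delta$ from Prop. 5 for accuracy $\sqrt{\varepsilon/2}$. By Markov's inequality, the risk is at most $\varepsilon/2+O(\delta^{-1}\sqrt{D^\gamma/n})$. □

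In words, the other arms cannot determine the target before order $D^{\gamma/2}$ pulls, and they can after order $D^\gamma$. Since $k$ direct pulls give risk of order $1/k$, part (b) also bounds the worst-case effective sample size by $O(1+n^2/D^\gamma)$. When $1\ll n\ll D^\gamma$, this is a vanishing fraction of $n$, however the expressions are combined.

**Corollary 7.** *Over regular models, every accuracy can be reached with a number of pulls independent of $D$ if and only if the latent projection onto $\mathbf V\setminus\mathbf L$ is solvable.*

*Proof.* Combine Prop. 1 and Thm. 6. □

For example, consider Eqs. (1)–(4) of Lee and Bareinboim (2019), with their non-manipulable variable $A$ taken to be fine. The projection is the chain $B\to C\to Y$ with all three bidirected edges. In it, none of the POMISs $\emptyset,\{B\},\{C\}$ is identified from the other two. All four relations therefore have $\gamma=1$.

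## Sharpness of the Exponents

We now show that the range left by Thm. 6 is real. From here on, only the do-nothing arm is available, $X$ is binary, and the target is $do(X=1)$.

The *napkin graph of order $s$* has fine variables $Z_1,\dots,Z_s$ and edges
$$W\to Z_i\to X\to Y,\qquad Z_i\to Z_j\ \ (i<j),\qquad W\leftrightarrow X,\qquad W\leftrightarrow Y.$$
The case $s=1$ is the usual napkin (Pearl and Mackenzie 2018). Here $\mathbf R=\{Y\}$, which has no hedge in $\mathcal G$. For $\tau<s$, the added edge $Z_s\leftrightarrow X$ creates the hedge $\{W,Z_s,X,Y\}$. Thus $\gamma=s$.

**Theorem 8.** *In the napkin graph of order $s$, let $W$ have $r\ge2$ values. Over regular models, for every sufficiently small fixed $\varepsilon>0$, the least $n$ with $\mathrm{Risk}(n,D)\le\varepsilon$ is $\Theta(D^{s(1-1/r)})$.*

The estimator uses $r$-fold coincidences, extending the pairwise statistics that Zeng et al. (2024) use under effect homogeneity. The lower bound matches moments, as in Raskhodnikova et al. (2009) and Wu and Yang (2016).

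*Proof.* Write $Z=(Z_1,\dots,Z_s)$ and $d=D^s$.

*Upper bound.* We have $P(w,z,x,y)=P(z\mid w)P_z(w,x,y)$, where $P_z$ denotes the distribution under $do(z)$. Regularity gives $\eta^s\le d\,P(z\mid w)\le\eta^{-s}$ and $P(w)\ge\eta/r$. Since $X$ and $Y$ share no confounder,
$$P_z(X=1,Y=1)=\mu_1P_z(X=1),\qquad P_z(X=1)\ge\eta/2.$$

With probability $1-O(1/n)$, every value of $W$ occurs at least $k=\lceil\eta n/(2r)\rceil$ times. Condition on such a sequence of $W$-values, and keep the first $k$ pulls for each value. Consider the $k^r$ tuples containing one kept pull for each value of $W$. Let $B_w$ be $d^{r-1}/k^r$ times the number of tuples whose $r$ values of $Z$ agree and whose $w$-th pull has $X=1$. Define $A_w$ in the same way, requiring also $Y=1$ in that pull.

With $\rho(z)=d^{r-1}\prod_wP(z\mid w)=\Theta(1/d)$, we obtain
$$\sum_wP(w)\,\mathbb EB_w=\sum_z\rho(z)P_z(X=1)=\Theta(1),\qquad\sum_wP(w)\,\mathbb EA_w=\mu_1\sum_wP(w)\,\mathbb EB_w.$$
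Disjoint tuples are independent. A fraction $O(k^{-j})$ of the pairs of tuples share exactly $j\ge1$ pulls, and both tuples of such a pair are counted with probability $O(d^{-(2r-j-1)})$. Hence $A_w$ and $B_w$ have variance $O(\sum_{j=1}^rd^{j-1}/k^j)$. This is $O(1/C)$ when $n\ge Cd^{1-1/r}$ and $C\geq1$.

Let $\hat P(w)$ be the empirical frequencies. By Chebyshev's inequality, the ratio $\sum_w\hat P(w)A_w/\sum_w\hat P(w)B_w$ has risk at most $\varepsilon$ for large $C$. It lies in $[0,1]$, and we output $0$ when it is undefined.

*Lower bound.* Let $Z$ consist of a bit $b$, carried by $Z_s$, and a uniform label that is independent of $W$ and has $d'\ge d/3$ values. Each label has a *type* $\theta=(p_w,t_{0w},t_{1w})_{w=1}^r$. For $0\le\beta\le1/4$, let $\Theta_\beta$ be the set of types satisfying, for all $w$ and $b$,
$$p_w\in[1/4,3/4],\qquad|t_{bw}-\beta|\le\frac1{16r},\qquad\frac1r\sum_{w'}t_{bw'}=\beta.$$

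Assign a type in $\Theta_\beta$ to each label. Let $u_1,u_2$ be uniform signs and let $J$ be uniform on $\{1,\dots,r\}$, all independent. The pair $(u_1,J)$ confounds $W$ and $X$, while $u_2$ confounds $W$ and $Y$. Given $W=w$ and the label, set $b=1$ with probability $p_w$. The other mechanisms are
$$q_W=1+\tfrac12u_1u_2\big(1\{w=J\}-\tfrac1r\big),$$
$$q_X=1+8r\,\sigma_Xu_1(t_{bJ}-\beta),\qquad q_Y=1+\sigma_Y\big(\beta+\tfrac14\sigma_Xu_2\big).$$
All densities lie in $[1/2,3/2]$, and $\mu_1=(1+\beta)/2$. Averaging over the confounders gives $\mathbb E[q_Wq_Xq_Y]=1+\sigma_Yt_{bw}$. Given a label of type $\theta$, the observation $(w,b,\sigma_X,\sigma_Y)$ therefore has probability
$$\frac1{4r}\,p_w^{\,b}(1-p_w)^{1-b}(1+\sigma_Yt_{bw}).\tag{3}$$

Let $\Phi(\theta)$ be the $(r-1)$-fold tensor power of the vector (3), viewed as a polynomial map on $\mathbb R^{3r}$. We claim that if an affine function $f(\theta)$ of $\Phi(\theta)$ vanishes on $\Theta_0$, then it vanishes everywhere.

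Being a polynomial, $f$ vanishes whenever $\sum_wt_{0w}=\sum_wt_{1w}=0$. For $I\subseteq\{1,\dots,r\}$, obtain $\theta^I$ by setting $p_w=0$ for $w\in I$. Each coordinate of $\Phi$ involves at most $r-1$ indices $w$, so
$$\sum_I(-1)^{|I|}f(\theta^I)=0.\tag{4}$$
Suppose $\sum_wt_{0w}=0$. For $w\in I$, (3) shows that $f(\theta^I)$ does not depend on $t_{1w}$. If $I\ne\emptyset$, we can thus make the second sum zero as well, and so $f(\theta^I)=0$. By (4), $f(\theta)=0$. Repeating the argument with $p_w=1$, which hides $t_{0w}$, removes the condition on the first sum. This proves the claim.

Consequently, some finite set of types in $\Theta_0$ maps to an affine basis of the affine hull of $\Phi(\mathbb R^{3r})$. Add $\beta$ to all their $t$-coordinates, obtaining types in $\Theta_\beta$. For a small $\beta>0$ depending only on $r$, the new images still form an affine basis. By continuity, their convex hull contains the barycenter of the old images. We thus have distributions on $\Theta_0$ and $\Theta_\beta$ with the same mean of $\Phi$.

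Draw the types of the labels independently from one of these two distributions. Given the observed labels, the two data distributions agree unless some label occurs at least $r$ times. This has probability at most $n^r/d'^{\,r-1}$, which is below $1/2$ for $n\le cd^{1-1/r}$. By (1), the risk is then at least $\beta^2/64$. □

The case $r=2$ attains the exponent $\gamma/2$. Large $r$ rules out every exponent below $\gamma$ in Thm. 6(a). The theorem also shows that the graph alone does not determine the exact exponent.

The upper end occurs with binary coarse variables too. The *front-door graph of order $s$* has edges $X\to Z_1$, $X\leftrightarrow Y$, $Z_i\to Y$ for all $i$, and $Z_i\to Z_1$ for $i\ge2$. It is solvable. For $\tau<s$, the added edge $Z_1\leftrightarrow Y$ makes $X$ together with the c-component of $Y$ a hedge. Again $\gamma=s$.

**Proposition 9.** *In the front-door graph of order $s$, for every $\delta>0$ there is $c>0$ such that $\mathrm{Risk}(n,D)\ge c$ whenever $1\leq n\le cD^{s-\delta}$.*

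*Proof.* Let $X=(1+\sigma_X)/2$ and $q_X=1+\sigma_Xu/2$, where $u$ is a uniform sign shared with $Y$. The function $g(u)=(1-2u)/3$ satisfies
$$|g|\le1,\qquad\mathbb Eg=1/3,\qquad\mathbb E[g\mid X=1]=0.\tag{5}$$
As before, $Z$ consists of a uniform label and a bit $b$, now carried by $Z_1$. Each label has a type $(p,a)\in[1/4,3/4]\times\{\pm1\}$. Set $b=1$ with probability $1/2$ if $X=1$, and with probability $p$ if $X=0$. Let $q_Y=1+\sigma_Y\,b\,a\,g(u)/2$. Then $\mu_1=1/2+\bar a/24$, where $\bar a$ is the average of $a$ over the labels. By (5), each observational probability given the label is affine in $p$ and $pa$.

Choose $k\geq1$ with $s/(k+1)\le\delta$, and distinct points $p_0,\dots,p_k\in[1/4,3/4]$. Lagrange interpolation gives weights $l_i$ with $\sum_il_if(p_i)=f(0)$ for every polynomial $f$ of degree at most $k$. In the two priors, types are independent, $p$ is uniform on these points, and $\mathbb E[a\mid p_i]=\pm l_i/\max_j|l_j|$.

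A product of at most $k$ observational probabilities has the form $f_0(p)+af_1(p)$, with $\deg f_1\le k$ and $f_1(0)=0$. Its mean is therefore the same under both priors. The data distributions agree unless a label occurs $k+1$ times, which has probability $O(n^{k+1}/D^{sk})$. Since $\sum_il_i=1$, the prior means of $\mu_1$ differ by a positive constant. The prior variances are $O(D^{-s})$. For small $c$, the condition on $n$ forces $D$ to be large, and (1) applies. □

## Comparison with Identification Formulas

The sharing order counts the fine variables that two mechanisms have in common. This can be much smaller than the number appearing together in a formula.

**Proposition 10.** *Consider the graph $X\to Z_i\to Y$ for $i=1,\dots,s$, with $X\leftrightarrow Y$ and all $Z_i$ fine. Over regular models, $O(D)$ observational pulls suffice for any fixed accuracy. However, every valid expression for $\mu_1$ in observational probabilities has a term involving all $s$ mediators. Covering the support of this term takes at least $D^s$ pulls.*

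*Proof.* Any two sets $Pa(V)$ share at most one fine variable. Hence $\mathcal G^{(1)}=\mathcal G$, which is solvable, and Thm. 6(a) gives the first claim.

For the second, use $q_X$ and $g$ from (5). Give each $Z_i$ a sign $\sigma_i$, with density $1+\sigma_i/2$ if $X=1$ and density $1$ if $X=0$. Consider the two models with
$$q_Y=1\pm\tfrac12\,\sigma_Y\,g(u)\prod_i\sigma_i.$$
Their rewards are $\mu_1=1/2\pm2^{-s}/12$. Given $X=1$, their observational distributions coincide by (5). Given $X=0$, they coincide once any one mediator is summed out. Thus every term that omits a mediator has the same value in both models. □

In this graph, the saving can also be understood through weighting by a product of one-mediator ratios (cf. Jung, Tian, and Bareinboim 2020). Thm. 6 applies without such a factorization. Take $X\to Y$ together with the paths $X\leftarrow A_i\to B_i\to Y$ for $i=1,\dots,s$, where all $A_i,B_i$ are fine. The mechanisms of $X$ and $Y$ each have $s$ fine arguments, and every back-door adjustment set contains at least $s$ fine variables. Yet $\gamma=1$, so $O(D)$ pulls suffice.

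This example also shows that some regularity is needed. If each $B_i$ could copy $A_i$, then $X$ and $Y$ would in effect have $s$ common fine parents, and Prop. 3 would require order $D^{s/2}$ pulls.

## Conclusions

We studied the cost of inferring one arm from others when non-manipulable variables have many values. For regular models, partial projections place this cost between $D^{\gamma/2}$ and $D^\gamma$ for every solvable graph and family of experiments, and neither exponent can be improved. The latent projection, which determines the possibly-optimal arms, also determines which rewards can be inferred at a cost independent of $D$.

The general upper bound is statistical. Its estimator is not claimed to be computationally efficient, and the limit argument gives no explicit dependence on the accuracy. Finding that dependence, and finding the exact exponent from the graph together with the coarse domain sizes, remain open.
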